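\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf The Sterrett procedure with unequal probabilities: structure, near-optimal partitions and NP-hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When all members of a finite population have the same probability of being positive, Malinovsky and Albert showed that one of two balanced partitions is optimal for the Sterrett group testing procedure. We study independent units with arbitrary known probabilities. Tests are error-free, and both the partition and the testing order within groups may be chosen. For every $\varepsilon>0$, we construct two candidate designs in time polynomial in the input length and $1/\varepsilon$. The better one exceeds the expected total number of tests of an optimal Sterrett design by at most $\min\{1,5\sqrt{p_{\max}}\}+\varepsilon$, whatever the population size $N$. We also prove that finding an optimal design is NP-hard, as is finding a design within $N^{-c}$ tests of the optimum for any fixed $c>0$. Finally, some balanced partition is optimal whenever the numbers $-\log(1-p_i)$ lie within a factor of two of each other, and the factor two is best possible.
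\end{abstract}

\noindent{\it Keywords:} Generalized group testing; linear programming; optimal partition.

\section{Introduction}
Group testing classifies samples as positive or negative by testing them in pools. It was introduced by \cite{Dorfman1943} for blood screening. In such applications the risk often varies from person to person and can be estimated beforehand \citep{BT2010}, which raises the question of who should be pooled with whom.

We work in the generalized group testing model of \cite{S1960}. There are $N$ independent units, and unit $i$ is positive with known probability $p_i\in(0,1)$. We write $q_i=1-p_i$. A pool tests positive exactly when it contains a positive unit, and every unit must be classified.

\medskip\noindent{\it Sterrett procedure: Procedure $S$}\\
The procedure of \cite{S1957} starts with a test of a whole group. After a positive outcome, the members are tested singly, in a prescribed order, until a positive one appears. The procedure then restarts on the unclassified members. The last member is not tested if its status can be deduced. A {\it design} is a partition of the population together with a testing order for each group. Its {\it cost} is the expected total number of tests, and $H_S$ denotes the least cost of a design. Optimality always refers to this class of designs. A design is {\it balanced} if its group sizes differ by at most one.

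\medskip\noindent{\it Equal probabilities}\\
Suppose that all $p_i$ are equal, and let $k^*\le N$ be the optimal group size for an infinite population. \citet[Results 4 and 5]{MA2019} proved that a balanced partition into either $\lfloor N/k^*\rfloor$ or $\lceil N/k^*\rceil$ groups is optimal. Their proof follows the work of \cite{G1985} on the modified Dorfman procedure. The formula they conjectured for $k^*$ was later established by \cite{CS2021}.

\medskip\noindent{\it Unequal probabilities}\\
For the Dorfman procedure, \cite{H1975} showed that some optimal partition is {\it ordered}, meaning that its groups are intervals of the list sorted by risk. It can therefore be found by dynamic programming. \cite{M2019} showed that this property fails for Procedure $S$, suggested that the problem is computationally hard, and proposed the best ordered partition as a substitute; see also \cite{MA2021}. To our knowledge, neither a hardness proof nor an efficient method with bounded loss has been given. The completeness results of \cite{DK1987} concern different group testing problems.

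\medskip
This article extends the two-candidate theorem of Malinovsky and Albert to arbitrary probabilities, with a loss of at most $1+\varepsilon$ tests for the entire population. It also shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method avoids a loss altogether.

Section \ref{sec:structure} reduces the design problem to the choice of the last unit of each group and determines how much heterogeneity balanced partitions tolerate. Section \ref{sec:near} constructs the two candidates and compares them with ordered partitions. Section \ref{sec:hard} gives the hardness result. The proofs are in Appendices A to F.

\section{Structure of an optimal design}
\label{sec:structure}

\subsection{Expected number of tests}
We number the positions in a group in the {\it reverse} of the testing order. The unit in position 1 is the {\it anchor}, and the other units are {\it followers}. Call $\ell_i=-\log q_i$ the {\it length} of unit $i$, and call the total length of a group its {\it load}. For a group $(i_1,\ldots,i_k)$, put $C_j=\ell_{i_1}+\cdots+\ell_{i_j}$ and $Q_j=e^{-C_j}$.

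The follower in position $j$ is tested singly exactly when one of the positions $1,\ldots,j$ holds a positive unit. The remaining tests are the initial test and one restart after each positive follower. The cost of the group is therefore
\begin{equation}
\label{eq:cost}
1+\sum_{j=2}^{k}\left(p_{i_j}+1-Q_j\right),
\end{equation}
which is the formula of \cite{M2019}. We call the $j$th summand the {\it charge} of the follower $i_j$. Removing a unit from a group never increases the charge of another unit.

\subsection{Determining the design from its anchors}
Given a nonempty set of anchors, open one group for each of them. Take the other units in order of nondecreasing length, and append each to a group whose current load is least. We call the outcome a {\it greedy completion}.

\begin{result}
\label{res:greedy}
Every greedy completion has minimal cost among the designs with the same anchors.
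\end{result}

If groups are read as machines and lengths as processing times, this is the known optimality of the shortest-job-first rule for convex decreasing rewards \citep{WVW1986,W1988}. Appendix A gives a short direct proof. The feature particular to Procedure $S$ is that the anchors, which fix the starting times of the machines, must be chosen from among the jobs.

\subsection{Group sizes}
Put $\rho=\ell_{\max}/\ell_{\min}$. For small probabilities, $\rho$ is close to $p_{\max}/p_{\min}$.

\begin{result}
\label{res:balance}
\begin{itemize}
\item[(i)] Some optimal design has group sizes that differ by at most $\lfloor\rho\rfloor$.
\item[(ii)] If $\rho\le2$, some optimal design is balanced. It is obtained from a suitable set of anchors by sorting both anchors and followers by nondecreasing risk and dealing the followers to the anchors cyclically.
\item[(iii)] For every $\rho>2$, there is a population with this ratio for which no balanced design is optimal.
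\end{itemize}
\end{result}

The proof is in Appendix C. The case $\rho=1$ gives the optimality of balanced partitions for equal probabilities.

\section{Near-optimality under a finite population}
\label{sec:near}

\subsection{Two candidate designs}
Suppose first that $q_i=z^{n_i}$, where $0<z<1$ and $n_1\le\cdots\le n_N$ are positive integers. We measure lengths in units of $-\log z$ and put $\Lambda=\sum_i n_i$. Let $a_i$ indicate that unit $i$ is an anchor. For $1\le t\le\Lambda$, let $x_{it}$ indicate that unit $i$ is appended to a group of load $t$, and set $x_{it}=0$ for $t\le0$. Allowing fractional values gives a time-indexed linear program, of the kind used in scheduling \citep{DW1990}:
\begin{equation}
\label{eq:LP}
\begin{aligned}
\text{minimize}\quad&\sum_i a_i+\sum_{i,t}\left(2-z^{n_i}-z^{t+n_i}\right)x_{it}\\
\text{subject to}\quad&a_i+\sum_t x_{it}=1,\qquad 1\le i\le N,\\
&\sum_i x_{it}\le\sum_{i:\,n_i=t}a_i+\sum_i x_{i,t-n_i},\qquad 1\le t\le\Lambda,\\
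&\sum_i a_i\ge1,\qquad a_i\ge0,\quad x_{it}\ge0.
\end{aligned}
\end{equation}
Let $M$ be the value of $\sum_i a_i$ at an optimal vertex. For $1\le\mu\le N$, let $L(\mu)$ be the optimal value under the further constraint $\sum_i a_i=\mu$. For an integer $m\in[1,N]$, construct the design $\mathcal D_m$ as follows.
\begin{itemize}
\item[(i)] Take an optimal vertex for $L(m)$, and put $A_i=a_1+\cdots+a_i$ and $A_0=0$.
\item[(ii)] Use as anchors the $m$ units with $\lceil A_i\rceil>\lceil A_{i-1}\rceil$, and form a greedy completion.
\item[(iii)] Move each follower whose charge exceeds 1 to a group of its own.
\end{itemize}

\begin{result}
\label{res:main}
Suppose that $q_i=z^{n_i}$ as above, and put $L^*=\min\{L(\lfloor M\rfloor),L(\lceil M\rceil)\}$. The cheaper of $\mathcal D_{\lfloor M\rfloor}$ and $\mathcal D_{\lceil M\rceil}$ has a cost $E^*$ that satisfies
$$L^*\le H_S\le E^*\le L^*+\min\{1,\,5\sqrt{p_{\max}}\}.$$
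\end{result}

The proof is in Appendix D. Its comparison of each follower with the next block of fractional followers resembles the linear grouping of \cite{FL1981} for bin packing.

For equal probabilities, take $z=q$ and $n_i=1$. If $k^*$ is unique and $k^*\le N$, then $M=N/k^*$ (see the end of Appendix D). Step (ii) then produces exactly the two partitions of \citet[Result 5]{MA2019}, so $E^*=H_S$. For instance, $p=0.05$ and $N=13$ give $M=13/7$ and the partitions $\{13\}$ and $\{6,7\}$.

\subsection{Arbitrary probabilities}
Rounding the $q_i$ to powers of a common number removes the assumption on their form.

\begin{result}
\label{res:poly}
Given rational $p_1,\ldots,p_N\in(0,1)$ and rational $\varepsilon\in(0,1]$, one can compute two designs, in time polynomial in the input length and $1/\varepsilon$, such that the cheaper one costs at most
$$H_S+\min\{1,\,5\sqrt{p_{\max}}\}+\varepsilon.$$
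\end{result}

The proof is in Appendix E.

\subsection{A comparison with ordered partitions}
The loss of the best ordered partition can grow linearly in $N$. Let $N$ be a multiple of 10, with $80\%$ of the units at $p=0.01$ and $20\%$ at $p=0.10$. An ordered partition has at most one mixed group, and separating that group by risk adds at most one test. The least costs per unit at these two probabilities are $0.15172$ and $0.52288$ \citep[Table 1]{MA2019}. Every ordered partition therefore costs at least $0.2259N-1$.

By \eqref{eq:cost}, a group with eight low-risk units in positions 1 to 8 and two high-risk units in positions 9 and 10 costs less than $2.034$. The design of Result \ref{res:poly} thus costs at most $0.2034N+1+\varepsilon$, a saving of about $10\%$ for large $N$.

\section{Computational complexity}
\label{sec:hard}
The next result confirms the hardness suggested by \cite{M2019} for Procedure $S$. It also shows that the error in Result \ref{res:poly} cannot be replaced by a negative power of $N$.

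\begin{result}
\label{res:hard}
The following tasks are NP-hard for rational probabilities:
\begin{itemize}
\item[(i)] finding an optimal design, even when $p_{\max}<4p_{\min}$;
\item[(ii)] for any fixed $c>0$, finding a design of cost at most $H_S+N^{-c}$ for an arbitrary population.
\end{itemize}
\end{result}

The proof is in Appendix F. Finding an optimal partition alone is equally hard, since the best order for a given group is found by trying each anchor and sorting the followers. A related objective is NP-hard in the scheduling of unreliable jobs with job-dependent rewards \citep{A2009}. There the difficulty lies in assigning jobs to machines. Here that step is easy by Result \ref{res:greedy}, and the difficulty lies in choosing the anchors.

\section{Summary}
For Procedure $S$, two candidate designs suffice under arbitrary known risks if a loss of at most $1+\varepsilon$ expected tests is accepted. The guaranteed loss is smaller when all risks are small. Exact optimization is NP-hard, and balanced partitions are guaranteed to contain an optimum precisely up to the ratio $\rho=2$.

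The linear program has polynomial size but is large, and we have not tried to optimize its running time. We leave open whether every fixed additive error can be attained in polynomial time, and whether the exact problem remains hard for $\rho\le2$. The modified Dorfman procedure is not treated here.

\section*{Appendix}
\appendix

\section{Proof of Result \ref{res:greedy}}
\begin{proof}
Identify each unit with its value of $q$. For a list $B=(x_1,\ldots,x_k)$, put $V(B)=x_1+x_1x_2+\cdots+x_1\cdots x_k$, with $V=0$ for the empty list. By \eqref{eq:cost}, we must divide the followers into lists $B_g$ so as to maximize $\sum_gP_gV(B_g)$, where $P_g$ is the value of the anchor of group $g$.

Consider this problem for arbitrary positive $P_g$. Let $P_1$ be largest, and let $x$ be a follower of largest value. It suffices to find a maximizer in which $B_1$ begins with $x$. We can then replace $P_1$ by $P_1x$ and use induction on the number of followers.

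In a maximizer each list is nonincreasing, since interchanging adjacent values $y<y'$ increases one term of $V$ and preserves the others. We may also assume that $V(B_1)$ is largest, because exchanging $B_1$ with a list of larger $V$ cannot decrease the objective. After relabeling equal values, $x$ heads some list $B_h=(x,R)$.

If $h\ne1$, write $B_1=(y,R')$. From $y\le x$ and $y(1+V(R'))\ge x(1+V(R))$ we get $V(R')\ge V(R)$. Interchanging $x$ and $y$ changes the objective by
$$(x-y)\left[P_1(1+V(R'))-P_h(1+V(R))\right]\ge0.\qedhere$$
\end{proof}

Call a design {\it sorted} if the followers in each group have nondecreasing lengths. The adjacent interchange shows that sorting never increases the cost and that optimal designs are sorted.

\section{An expansion for small probabilities}
The lemma below is used for Results \ref{res:balance} and \ref{res:hard}. Put $\varphi(x)=1-e^{-x}$, $\omega_1=-1$, and $\omega_j=1$ for $j\ge2$. By \eqref{eq:cost}, the cost of a design is
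\begin{equation}
\label{eq:phi}
E=\sum_i p_i+\sum_{\text{groups}}\Big[1+\sum_j\omega_j\varphi(C_j)\Big].
\end{equation}

Fix integers $m,s\ge1$ and $b\ge0$. For a large integer $K$, put $N=mK+b$ and $\tau=2/K^2$. Let $s$ {\it special} units have lengths $\tau(1-\vartheta_i)$ with $0<\vartheta_i<1$, and let all other units have length $\tau$. In this appendix, the constants in $O(\cdot)$ and the required lower bound on $K$ are bounded by fixed polynomials in $m+s+b$, uniformly in the $\vartheta_i$.

A design is {\it standard} if it has $m$ groups and all special units are in positions at most $s+1$. Write its group sizes as $K+\kappa_g$, so that $\sum_g\kappa_g=b$. Put $r_1=2$ and $r_j=j-1$ for $j\ge2$. The {\it weight} of position $j$ in group $g$ is $\kappa_g-r_j$. With $w_i$ the weight of the position of special unit $i$, define
$$\Phi=\frac12\sum_g\kappa_g^2-\sum_i\vartheta_iw_i.$$

\begin{lemma}
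\label{lem:exp}
\begin{itemize}
\item[(i)] There is a number $E_0$, independent of the design, such that every standard design costs
$$E_0+\tau\Big[\Phi+O\Big(\big(1+\textstyle\sum_g\kappa_g^2\big)/K\Big)\Big].$$
\item[(ii)] Every sorted design of cost at most $H_S+\tau$ is standard and has $\sum_g\kappa_g^2=O(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $\Theta_j=j\tau-C_j$. This is the sum of $\tau\vartheta_i$ over the special units in positions at most $j$, so
$$\varphi(C_j)=\varphi(j\tau)-e^{-j\tau}\Theta_j+O(K^{-4}).$$
The errors add up to $O(K^{-3})$. Since $e^{-x}=1+O(1/K)$ on $[0,N\tau]$, for a group of size $K+\kappa$ and a position $\pi\le s+1$ in it we have
\begin{align*}
\sum_{j=1}^{K+\kappa}\varphi(j\tau)&=\sum_{j=1}^{K}\varphi(j\tau)+\kappa\varphi(K\tau)+\frac{\tau\kappa(\kappa+1)}2+O(\tau\kappa^2/K),\\
\sum_{j=\pi}^{K+\kappa}\omega_je^{-j\tau}&=\sum_{j=1}^{K}e^{-j\tau}+\kappa-r_\pi+O\big((1+|\kappa|)/K\big).
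\end{align*}
Substitute these expressions in \eqref{eq:phi}. The claim follows because $m$, $\sum_g\kappa_g$ and $\sum_i\vartheta_i$ do not depend on the design.

(ii) In every design, $\varphi(C_j)=j\tau+O(K^{-2})$. If the group sizes are $k_g$, then
$$E-\sum_ip_i=\sum_g\Big(1+\frac{k_g^2}{K^2}\Big)+O(1/K)=\frac{2N}K+\sum_g\Big(\frac{k_g}K-1\Big)^2+O(1/K).$$
Compare the given design with a standard design of sizes $K+b,K,\ldots,K$. We obtain $k_g=K+O(\sqrt K)$ for all $g$, so there are exactly $m$ groups. Being sorted, the design is standard.

The comparison design has $\Phi=O(1)$, while every standard design has
$$\Phi\ge\tfrac12\textstyle\sum_g\kappa_g^2-s\max_g|\kappa_g|\ge\tfrac14\sum_g\kappa_g^2-s^2.$$
Part (i) now gives $\sum_g\kappa_g^2=O(1)$.
\end{proof}

\section{Proof of Result \ref{res:balance}}
\begin{proof}
By Result \ref{res:greedy}, every greedy completion of the anchors of an optimal design is optimal.

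(i) Put $d=\lfloor\rho\rfloor$. Consider two groups of a greedy completion, with successive lengths $\alpha,x_1,x_2,\ldots$ and $\alpha',y_1,y_2,\ldots$. We claim that if $x_{d+j}$ exists, then $y_j$ exists and is placed before it. Suppose that this first fails at $j$. Then $y_i\le x_{d+i}$ for $i<j$, and the greedy rule gives
$$\alpha+x_1+\cdots+x_{d+j-1}\le\alpha'+y_1+\cdots+y_{j-1}.$$
Hence $(d+1)\ell_{\min}\le\alpha'\le\ell_{\max}$, which is impossible.

(ii) Let the current loads be $t_1\le\cdots\le t_m$, and let the next follower have length $\ell$. Initially $t_m\le t_1+\ell$, because $\rho\le2$. After this follower is appended to the first group, the ordered loads are $t_2,\ldots,t_m,t_1+\ell$. They differ by at most $\ell$, and later followers are no shorter. By induction, cyclic dealing is a greedy completion.

(iii) Apply Lemma \ref{lem:exp} with $m=2$, $b=0$, $s=3$ and $\vartheta_i=\vartheta=1-1/\rho>1/2$. A balanced optimal design would be standard with $\kappa_1=\kappa_2=0$, so it would have $\Phi\ge(1+1+2)\vartheta$. Now take sizes $K+1$ and $K-1$, with the special units in the first three positions of the larger group. This design has $\Phi=1+2\vartheta<4\vartheta$, and it is strictly cheaper for large $K$.
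\end{proof}

\section{Proof of Result \ref{res:main}}
\begin{proof}
{\it Step 1: the lower bound.}
A design with $m$ groups is a feasible point of \eqref{eq:LP} with $\sum_ia_i=m$, and its objective value is its cost. The function $L$ is convex on $[1,N]$ and is minimized at $M$. Its minimum over the integers is therefore $L^*$, and $L^*\le H_S\le E^*$.

\medskip\noindent{\it Step 2: replication.}
The constraints have integer coefficients, also when $\sum_i a_i$ is fixed at an integer, so the vertices are rational. Let $D$ be a common denominator for a vertex, and make $D$ copies of each unit. Use $Da_i$ copies of unit $i$ as anchors. For $t=1,2,\ldots,\Lambda$ in turn, append $Dx_{it}$ copies of each unit $i$ to distinct groups of current load $t$. The constraint for $t$ guarantees that enough such groups exist. We obtain a design for the replicated population whose cost is $D$ times the objective value.

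\medskip\noindent{\it Step 3: rounding.}
Fix $m\in\{\lfloor M\rfloor,\lceil M\rceil\}$ and put $n=N-m$. If $n=0$, then $\mathcal D_m$ costs $m=L(m)$, so assume $n\ge1$. Replicate the vertex used for $\mathcal D_m$, and take a greedy completion of its anchors. By Result \ref{res:greedy}, this completion costs at most $DL(m)$.

In the greedy completion of construction step (ii), let $s_j$ and $c_j$ be the loads of the receiving group just before and just after the $j$th follower is appended. Let $f_j$ be the charge of that follower, and let $\alpha(t)$ count the anchors of length at most $t$. Primes denote the same quantities for the replicated completion. All the sequences $s,c,f,s',c',f'$ are nondecreasing. Each greedy step uses the least load not yet used, so $s_j$ is the $j$th smallest among the anchor lengths and $c_1,\ldots,c_{j-1}$. Thus
\begin{equation}
\label{eq:count}
s_j\le t\quad\Longleftrightarrow\quad\alpha(t)+\#\{h<j:c_h\le t\}\ge j,
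\end{equation}
and the same holds with primes.

The first $i$ units contain $\lceil A_i\rceil$ anchors and $\lfloor i-A_i\rfloor$ followers. Their copies contain $DA_i$ anchors and $D(i-A_i)$ followers. Hence $\alpha(t)=\lceil\alpha'(t)/D\rceil$, and follower $j$ has the same length as replicated follower $Dj$.

We prove by induction that $c_j\le c'_{Dj}$. Put $t=s'_{Dj}$ and $r=\#\{h<Dj:c'_h\le t\}$. Then $\alpha'(t)+r\ge Dj$ and $\lfloor r/D\rfloor<j$. For $h\le\lfloor r/D\rfloor$, the induction hypothesis gives $c_h\le c'_{Dh}\le t$. Therefore
$$\alpha(t)+\#\{h<j:c_h\le t\}\ge\Big\lceil\frac{\alpha'(t)}D\Big\rceil+\Big\lfloor\frac rD\Big\rfloor>j-1.$$
By \eqref{eq:count}, $s_j\le s'_{Dj}$, and so $c_j\le c'_{Dj}$.

It follows that $f_j\le f'_{Dj}$. For $j<n$, the latter is at most the average of $f'_{Dj+1},\ldots,f'_{Dj+D}$. Summing gives $m+\sum_{j<n}f_j\le L(m)$. After construction step (iii), the cost of $\mathcal D_m$ is at most
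\begin{equation}
\label{eq:round}
m+\sum_{j=1}^n\min\{1,f_j\}\le L(m)+\min\{1,f_n\}.
\end{equation}

\medskip\noindent{\it Step 4: the last charge.}
Put $p=p_{\max}$. It remains to show that $f_n\le5\sqrt p$ when $p\le1/25$. Put $\theta=p/(1-p)$ and $\zeta=2\sqrt\theta+p<1$.

Replicate, as in Step 2, the optimal vertex that defines $M$. Splitting one of its groups gives another feasible point after division by $D$, so no split lowers the cost. Split a group of size $k$ after position $r$, where $1\le r<k$. By \eqref{eq:cost}, the saving is
$$p_{i_{r+1}}-Q_{r+1}+(1-Q_r)\sum_{j>r+1}\frac{Q_j}{Q_r}\ \ge\ (1-Q_r)\sum_{j>r}\frac{Q_j}{Q_r}-1.$$
Since $Q_{j-1}-Q_j\le\theta Q_j$, we conclude that
$$(1-Q_r)(1-Q_k/Q_r)\le\theta.$$
This also holds for $r=k$.

Set $Q_0=1$. If $1-Q_k>\sqrt\theta$, take the first $r$ with $1-Q_r>\sqrt\theta$. Then
$$1-Q_k\le(1-Q_{r-1})+p+(1-Q_k/Q_r)\le\zeta.$$
So every group has $Q_k\ge1-\zeta$. Multiplying over the $DM$ groups gives $z^{\Lambda/M}\ge1-\zeta$. Since $m\ge\lfloor M\rfloor\ge M/2$, we get $z^{\Lambda/m}\ge1-2\zeta$.

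The least load is at most the average load, so $s_n\le\Lambda/m$. Hence
$$f_n\le2p+1-z^{\Lambda/m}\le4\sqrt\theta+4p\le5\sqrt p.$$
Together with \eqref{eq:round}, this proves the result.
\end{proof}

Suppose that the probabilities are equal and that $k^*\le N$ is unique. A replicated design attains the least possible cost per unit exactly when all its groups have size $k^*$. Such a design exists for $D=k^*$ and gives a feasible point. By Step 2, $M=N/k^*$.

\section{Proof of Result \ref{res:poly}}
\begin{proof}
If every $q_i$ changes by at most $\delta$, each charge changes by at most $(N+1)\delta$. The cost of any design then changes by at most $2N^2\delta$.

Take $\delta=(\varepsilon/(10N))^2$ and $z=1-\delta$. Consecutive powers of $z$ differ by at most $\delta$, and $z^n\le\delta$ for $n\ge\delta^{-2}$. We can therefore find integers $1\le n_i\le\lceil\delta^{-2}\rceil$ with $|z^{n_i}-q_i|\le\delta$. Apply Result \ref{res:main} to the numbers $z^{n_i}$. Under the original probabilities, the better design exceeds $H_S$ by at most
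$$\min\{1,5\sqrt{p_{\max}+\delta}\}+4N^2\delta\le\min\{1,5\sqrt{p_{\max}}\}+\varepsilon.$$
We solve at most three linear programs. Their sizes, including the bit lengths of their coefficients, are polynomial in the input length and $1/\varepsilon$. Optimal vertices can be found in polynomial time \citep{Sc1986}.
\end{proof}

\section{Proof of Result \ref{res:hard}}
We reduce from positive one-in-three satisfiability. An instance has $n$ variables and $n'$ clauses, each consisting of three distinct variables. It is {\it satisfiable} if there are values $X_j=\pm1$ such that every clause contains exactly one value $+1$. Deciding this is NP-complete \citep[problem LO4]{GJ1979}.

Step 1 rewrites an instance as equations on a grid, and Step 2 builds a population. Steps 3 to 5 show that a nearly optimal design solves the equations whenever they are solvable.

\medskip\noindent{\it Step 1: equations on a grid.}
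A {\it site} is a point $v=(v_1,v_2)\in\mathbb Z^2$ with column $1\le v_1\le2n'$ and row $1\le v_2\le2n$. Write $e_1=(1,0)$ and $e_2=(0,1)$. Define functions $G,F,\chi$, all zero off the sites, as follows.
\begin{itemize}
\item $G(v)=1$, except that $G(2i,2j)=0$ when clause $i$ contains variable $j$.
\item $F(2i-1,k)$ is 1 for odd $k$ and 0 for even $k$.
\item $F(2i,k)=G(2i,1)+\cdots+G(2i,k)$ for $k<2n$, and $F(2i,2n)=0$.
\item $\chi(2i,2n)=1$, and $\chi=0$ elsewhere.
\end{itemize}
We seek numbers $g(v)$ and $f(v)$ that are sums of $G(v)$ and $F(v)$ signs $\pm1$, respectively, and that satisfy
\begin{align}
g(v)+g(v-e_1)&=0&&\text{whenever }G(v)=G(v-e_1)=1,\label{eq:Y}\\
g(v)+f(v)+f(v-e_2)&=\chi(v)&&\text{at every site.}\label{eq:Z}
\end{align}

This system is solvable exactly when the instance is satisfiable. Indeed, \eqref{eq:Y} forces $g(v)=(-1)^{v_1}X_j$ on row $2j-1$, for some $X_j=\pm1$. In odd columns, \eqref{eq:Z} makes $g$ agree on rows $2j-1$ and $2j$. By \eqref{eq:Y}, the same formula then holds on row $2j$ wherever $G=1$. The alternating sum of \eqref{eq:Z} along column $2i$ now reads
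$$\sum_{j\text{ in clause }i}X_j=-1.$$
Conversely, given a satisfying assignment, define $g$ by this formula wherever $G=1$, and solve \eqref{eq:Z} for $f$ row by row. In odd columns, $f$ is $\pm1$ on odd rows and 0 on even rows. For $k<2n$, the value $f(2i,k)$ is a sum of $F(2i,k)$ signs. Finally, $f(2i,2n)=0$ because clause $i$ is satisfied.

\medskip\noindent{\it Step 2: the population.}
Put $m_G=\sum_vG(v)$, $m_F=\sum_vF(v)$, $m=m_G+m_F$ and $\delta=1/(20m)$. We will choose an integer $W>4n$, and then an integer $K$, both bounded by polynomials in $n+n'$. Set
$$(u_0,u_1,u_2,u_3,u_4)=(W,\ W+1,\ W+2,\ 3W+2,\ 3W+3),$$
$$\tau=2/K^2,\qquad\lambda=\tau/u_4,\qquad\eta=\lambda/(7K).$$
Note that $u_3=u_0+2u_1$.

Each special unit has a class $a\in\{0,1,2,3\}$, a location $v\in\mathbb Z^2$ and a sign $\sigma\in\{-1,0,1\}$. The units of class $a$ at $v$ form a {\it cell}. The table specifies the cells and constants $\gamma_a,o_a$.
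\begin{center}
\small
\begin{tabular}{cllcc}
\hline
$a$&Size of the cell&Signs&$\gamma_a$&$o_a$\\
\hline
0&$G(v)$&$0$&1&$3u_2-u_0$\\
1&$G(v)+G(v-e_1)$&$+1,-1$ if two units; $0$ if one&1&$0$\\
2&$G(v)+F(v)$&$0$&1&$-3u_2$\\
3&$G(v)+F(v)+F(v-e_2)$&$\pm1$, with sum $\chi(v)$&3&$0$\\
\hline
\end{tabular}
\end{center}
The signs in class 3 exist: such a cell has size 2 in odd columns, $2F(v)$ at $(2i,k)$ for $k<2n$, and $2n-3$ at $(2i,2n)$.

For each special unit, define
$$t=v_1u_0+v_2u_2+\delta\sigma,\qquad y=\gamma_at+o_a,\qquad\ell=\lambda u_a+\eta y.$$
Add $m(K-3)$ ordinary units of length $\tau$, and regard them as class 4. The classes $0,1,2,3$ have sizes $m_G$, $2m_G$, $m_G+m_F$ and $m_G+2m_F$, so $N=mK+2m_G$.

Take $K\ge\max|y|$. We are then in the setting of Appendix B, with $\vartheta=2/3+O(1/W)$ in classes 0, 1 and 2, and $\vartheta=O(1/W)$ in class 3. Put $\vartheta=0$ in class 4. A unit of smaller class has larger $\vartheta$, by a margin of at least $1/(2u_4)$.

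Call a design {\it regular} if it consists of
\begin{itemize}
\item $m_G$ {\it long} groups of size $K+2$, beginning with units of classes $1,0,1,2,3$;
\item $m_F$ {\it short} groups of size $K$, beginning with units of classes $3,2,3$.
\end{itemize}
Regular designs exist and are standard. From now on, $\mathcal D$ is a sorted design of cost at most $H_S+K^{-6}$.

\medskip\noindent{\it Step 3: $\mathcal D$ is regular.}
In this step, implied constants are polynomial in $n+n'$ and do not depend on $W$. By Lemma \ref{lem:exp}, $\mathcal D$ is standard, $\kappa_g=O(1)$, and
\begin{equation}
\label{eq:compare}
\Phi(\mathcal D)\le\Phi(\mathcal R)+O(1/K)\quad\text{for every regular design }\mathcal R.
\end{equation}

Let group $g$ contain $j_g$ units of classes 0, 1 and 2. Let $R(j)$ be the sum of the first $j$ terms of $1,2,2,3,4,\ldots$, which is the increasing rearrangement of $r_1,r_2,\ldots$. Then
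$$18\Phi\ge\sum_g\left[9\kappa_g^2-12j_g\kappa_g+12R(j_g)\right]-O(1/W),$$
with equality up to $O(1/W)$ for regular designs. The sum $\sum_g(12\kappa_g-16j_g+4)$ is the same for all standard designs. Adding it turns each bracket into
$$(3\kappa-2j+2)^2+\left\{12R(j)-4j(j+2)\right\}.$$
The term in braces is 0 for $j=0,1$, and is $2(j-3)(j-4)$ for $j\ge2$. The whole expression is thus a nonnegative integer. It vanishes only for $(j,\kappa)=(1,0)$ and $(4,2)$, which are the values in a regular design.

Choose $W$ large enough, and $K\ge W$. By \eqref{eq:compare}, every group of $\mathcal D$ has one of these two pairs of values. Since $\sum_g\kappa_g=2m_G$, there are $m_G$ groups of size $K+2$ and $m_F$ groups of size $K$. The successive position weights in the two kinds of groups are
$$0,1,0,-1,-2,-3,\ldots\qquad\text{and}\qquad-2,-1,-2,-3,\ldots.$$
For $a\le3$, the number of positions of weight $1-a$ equals the size of class $a$. Regularity means that class $a$ fills these positions.

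By the rearrangement inequality, regular designs minimize the expression $\Phi$ over all arrangements with these group sizes. In any other arrangement, some unit has both a smaller class and a smaller weight than another unit. Interchanging the two lowers $\Phi$ by at least $1/(2u_4)$. For large $K$, \eqref{eq:compare} therefore forces $\mathcal D$ to be regular.

\medskip\noindent{\it Step 4: the cost of a regular design.}
Now $W$ is fixed, and implied constants may also depend polynomially on $W$. We write ``const'' for a quantity that is the same for all regular designs. Note that $\lambda=O(K^{-2})$ and $\eta=O(K^{-3})$.

Let $S_g$ be the sum of $y$ over the special units of group $g$. In both kinds of groups, the load at the last special position is $\lambda(2u_3+u_2)+\eta S_g$, and $K-3$ ordinary units follow. These $K-2$ positions contribute $K-2-Te^{-\eta S_g}$ to \eqref{eq:phi}, where
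$$T=e^{-\lambda(2u_3+u_2)}\sum_{j=0}^{K-3}e^{-j\tau}=K+O(1).$$
Since $\sum_gS_g$ is constant, their total contribution is
$$\text{const}-\tfrac12K\eta^2\textstyle\sum_gS_g^2+O(K^{-6}).$$

At each earlier position the load is $\lambda c+\eta Y$, where $Y$ is a partial sum of the values $y$. The successive values of $c$ are $u_1,\ u_1+u_0,\ u_3,\ u_3+u_2$ in a long group and $u_3,\ u_3+u_2$ in a short group. We have
$$\varphi(\lambda c+\eta Y)=\varphi(\lambda c)+\eta Y(1-\lambda c)+O(K^{-6}).$$
Collect the coefficient of each $y$, using the signs $\omega_j$. Followers of the same class receive the same coefficient. The coefficient of the anchor of group $g$ is that of a follower of its class minus $\eta\lambda d_g$, where $d_g=u_0$ for long groups and $d_g=u_2$ for short groups.

Let $y_g$ be the value of $y$ at the anchor. Since $\eta\lambda=7K\eta^2$,
\begin{equation}
\label{eq:quad}
E=\text{const}-K\eta^2\sum_g\left(\tfrac12S_g^2+7d_gy_g\right)+O(K^{-6}).
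\end{equation}

Put $t^*=t-d_g$ for the anchor and $t^*=t$ for the special followers. Write $\gamma(i)$ for the constant $\gamma_a$ of the class of unit $i$. Summing over the special units of either kind of group gives $\sum\gamma(i)=7$ and, by the choice of the $o_a$, $S_g=\sum\gamma(i)t_i^*$. Hence
$$S_g^2=7\sum\gamma(i)(t_i^*)^2-\Delta_g,\qquad\Delta_g=\sum_{i<j}\gamma(i)\gamma(j)(t_i^*-t_j^*)^2.$$
Anchors have $o_a=0$, so
$$\sum_g\sum_{i\in g}\gamma(i)(t_i^*)^2=\text{const}-2\sum_gd_gy_g.$$
The anchor terms in \eqref{eq:quad} therefore cancel. With $\Delta=\sum_g\Delta_g$, we obtain
$$E=\text{const}+\frac{2\Delta}{49u_4^2K^5}+O(K^{-6}).$$
For a sufficiently large polynomial choice of $K$, it follows that
\begin{equation}
\label{eq:gap}
\Delta(\mathcal D)<\Delta(\mathcal R)+\delta^2\quad\text{for every regular design }\mathcal R.
\end{equation}

\medskip\noindent{\it Step 5: recovering the equations.}
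Call a regular design {\it aligned} if the integers $t^*-\delta\sigma$ agree within each group. Since $W>4n$, the map $v\mapsto v_1u_0+v_2u_2=(v_1+v_2)W+2v_2$ is injective on $\mathbb Z\times\{0,\ldots,2n\}$. Alignment thus means that each group draws its special followers from the cells at one site $v$. Its anchor comes from $v+e_1$ if the group is long, and from $v+e_2$ if it is short.

Counting classes 0 and 2 shows that an aligned design has $G(v)$ long groups and $F(v)$ short groups at $v$. Conversely, the cell sizes are exactly those needed to form these groups, so aligned designs exist.

In an aligned design,
$$\Delta_g=\delta^2\Big[7\sum\gamma(i)\sigma_i^2-\Big(\sum\gamma(i)\sigma_i\Big)^2\Big],$$
so $\Delta\le49m\delta^2<1/8$. Any other regular design has $\Delta\ge(1-2\delta)^2\ge0.81$. By \eqref{eq:gap}, $\mathcal D$ is aligned.

Call an aligned design {\it pure} if no group contains both a sign $+1$ and a sign $-1$. Since $|\sigma|$ is constant on each cell, the quantity
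$$\Delta^{\circ}=\delta^2\sum_g\Big[7\sum\gamma(i)\sigma_i^2-\Big(\sum\gamma(i)|\sigma_i|\Big)^2\Big]$$
is the same for all aligned designs. A pure design has $\Delta=\Delta^{\circ}$. Any other aligned design has $\Delta\ge\Delta^{\circ}+\delta^2$, because the brackets are integers. By \eqref{eq:gap}, $\mathcal D$ is pure whenever a pure design exists.

Every group contains a unit of class 3, so each group of a pure design has a well-defined sign. Let $g(v)$ and $f(v)$ be the sums of the signs of the long and short groups at $v$. Adding the signs in the cells of classes 1 and 3 gives \eqref{eq:Y} and \eqref{eq:Z}.

Conversely, a solution of these equations assigns a sign to each group. In each cell with nonzero signs, the signs demanded and the signs available have the same number and the same sum. The units can therefore be distributed to form a pure design. We conclude that $\mathcal D$ is pure if and only if the instance is satisfiable.

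\medskip\noindent{\it Step 6: proof of (i).}
Replace each $q_i$ by a rational number within $K^{-9}$ of it. As in Appendix E, every cost changes by at most $2N^2K^{-9}=O(K^{-7})$. A design within $K^{-7}$ of the optimum for the rounded population is therefore within $K^{-6}$ of the optimum for the original one. Sorting it and checking purity decides satisfiability in polynomial time.

The rounded population is computable in polynomial time. Before rounding, concavity of $\varphi$ gives
$$p_{\max}/p_{\min}\le\rho\le(3W+3)/(W-1/7)<3.3,$$
since $W>4n\ge12$. The ratio remains below 4 after rounding, for large $K$. This proves (i).

\medskip\noindent{\it Step 7: proof of (ii).}
Let $p_0\le1/2$ be the least probability in the rounded population. Add units with $q=p_0$ until the population size $N'$ is at least $K^{7/c}$. For fixed $c$, this size is polynomial.

An added unit that is a follower has charge at least $2(1-p_0)\ge1$. It can be moved to a group of its own without increasing the cost. After all such moves, suppose that an added unit anchors a group of size at least two. The unit $i$ in position 2 has charge $p_i+1-p_0q_i\ge1$. Detaching the anchor adds one group, removes this charge, and increases no other charge.

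Thus every design can be changed, at no extra cost, into one that tests all added units singly. A design within $(N')^{-c}\le K^{-7}$ of the optimum then yields a design within $K^{-7}$ of the optimum for the rounded population. Step 6 completes the proof. \qed

\begin{thebibliography}{}

\bibitem[Agnetis et~al.(2009)]{A2009}
Agnetis, A., Detti, P., Pranzo, M., Sodhi, M.~S. (2009). Sequencing unreliable jobs on parallel machines. {\it J. Scheduling} {\bf 12}, 45--54.

\bibitem[Bilder et~al.(2010)]{BT2010}
Bilder, C.~R., Tebbs, J.~M., Chen, P. (2010). Informative retesting. {\it J. Amer. Statist. Assoc.} {\bf 105}, 942--955.

\bibitem[\v{C}i\v{z}ikovien\.{e} and Skorniakov(2021)]{CS2021}
\v{C}i\v{z}ikovien\.{e}, U., Skorniakov, V. (2021). On a couple of unresolved group testing conjectures. arXiv:2101.04729.

\bibitem[Dorfman(1943)]{Dorfman1943}
Dorfman, R. (1943). The detection of defective members of large populations. {\it Ann. Math. Statist.} {\bf 14}, 436--440.

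\bibitem[Du and Ko(1987)]{DK1987}
Du, D.-Z., Ko, K.-I. (1987). Some completeness results on decision trees and group testing. {\it SIAM J. Algebraic Discrete Methods} {\bf 8}, 762--777.

\bibitem[Dyer and Wolsey(1990)]{DW1990}
Dyer, M.~E., Wolsey, L.~A. (1990). Formulating the single machine sequencing problem with release dates as a mixed integer program. {\it Discrete Appl. Math.} {\bf 26}, 255--270.

\bibitem[Fernandez de la Vega and Lueker(1981)]{FL1981}
Fernandez de la Vega, W., Lueker, G.~S. (1981). Bin packing can be solved within $1+\varepsilon$ in linear time. {\it Combinatorica} {\bf 1}, 349--355.

\bibitem[Garey and Johnson(1979)]{GJ1979}
Garey, M.~R., Johnson, D.~S. (1979). {\it Computers and Intractability}. W.~H. Freeman.

\bibitem[Gilstein(1985)]{G1985}
Gilstein, C.~Z. (1985). Optimal partitions of finite populations for Dorfman-type group testing. {\it J. Statist. Plann. Inference} {\bf 12}, 385--394.

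\bibitem[Hwang(1975)]{H1975}
Hwang, F.~K. (1975). A generalized binomial group testing problem. {\it J. Amer. Statist. Assoc.} {\bf 70}, 923--926.

\bibitem[Malinovsky(2019)]{M2019}
Malinovsky, Y. (2019). Sterrett procedure for the generalized group testing problem. {\it Methodol. Comput. Appl. Probab.} {\bf 21}, 829--840.

\bibitem[Malinovsky and Albert(2019)]{MA2019}
Malinovsky, Y., Albert, P.~S. (2019). Revisiting nested group testing procedures: new results, comparisons, and robustness. {\it Amer. Statist.} {\bf 73}, 117--125. arXiv:1608.06330.

\bibitem[Malinovsky and Albert(2021)]{MA2021}
Malinovsky, Y., Albert, P.~S. (2021). Nested group testing procedures for screening. {\it Wiley StatsRef}. arXiv:2102.03652.

\bibitem[Schrijver(1986)]{Sc1986}
Schrijver, A. (1986). {\it Theory of Linear and Integer Programming}. Wiley.

\bibitem[Sobel(1960)]{S1960}
Sobel, M. (1960). Group testing to classify efficiently all defectives in a binomial sample. In {\it Information and Decision Processes} (R.~E. Machol, ed.), McGraw-Hill, 127--161.

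\bibitem[Sterrett(1957)]{S1957}
Sterrett, A. (1957). On the detection of defective members of large populations. {\it Ann. Math. Statist.} {\bf 28}, 1033--1036.

\bibitem[Weber(1988)]{W1988}
Weber, R.~R. (1988). Stochastic scheduling on parallel processors and minimization of concave functions of completion times. In {\it Stochastic Differential Systems, Stochastic Control Theory and Applications}, Springer, 601--609.

\bibitem[Weber et~al.(1986)]{WVW1986}
Weber, R.~R., Varaiya, P., Walrand, J. (1986). Scheduling jobs with stochastically ordered processing times on parallel machines to minimize expected flowtime. {\it J. Appl. Probab.} {\bf 23}, 841--847.

\end{thebibliography}
\end{document}
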